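# PORT: The Exact Two-Groups Power–Sampling Frontier for Online FDR Control on Arbitrarily Dependent, Reactive Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much extra sampling an online procedure needs in order to keep its power while controlling the False Discovery Rate (FDR) under arbitrary dependence. A procedure may randomize and may extend the current experiment, but it cannot reopen earlier ones. Null samples have a known marginal law. The data are otherwise arbitrary and may react to earlier actions. Power and cost are measured almost surely in an independent two-groups benchmark, with a simple alternative at Kullback–Leibler divergence $I$.

Assume that $\alpha<1-2/e$, that the likelihood ratio is continuously distributed on an unbounded interval, and that the non-null fraction obeys an explicit upper bound. Allow $(c/I+o(1))\log T\,(\log\log T)^2$ extra observations over $T$ hypotheses. We prove that the supremum of attainable power equals the power of the one-observation oracle at level
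$$
1-\frac{(1-\alpha)e^{u}}{1+u},\qquad u=\sqrt{2/c}.
$$
It is zero up to a critical budget and tends to the full oracle power as $c\to\infty$. The frontier is approached by **P**urchased **O**vershoot **R**efund **T**esting (PORT), whose finite-sample guarantee needs only marginally valid $e$-values. The converse covers every procedure in this setting.

## 1 Introduction

Experimentation platforms and screening programmes test hypotheses one after another and act on each result before seeing the next. Their tests share control groups, batches and drifting populations, so assumptions about the joint law of the data are hard to defend. One would like to control the FDR (Benjamini and Hochberg, 1995) without such assumptions and still find a fixed proportion of the real effects.

Online FDR control began with alpha-investing (Foster and Stine, 2008). Its successors LORD (Javanmard and Montanari, 2018) and SAFFRON (Ramdas et al., 2018) restrict the dependence between tests. SAST (Gang et al., 2023) imitates the Bayes oracle, with an asymptotic guarantee. The e-LOND procedure (Xu and Ramdas, 2024) and its closed and donation improvements (Xu et al., 2026) allow arbitrary dependence. However, the level of e-LOND at time $t$ is at most $\alpha t\kappa_t$ for a summable sequence $\kappa_t$, and this tends to zero whenever $\kappa_t$ is non-increasing.

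Kuang, Gang and Xia (2026) showed that evidence beyond the rejection threshold, the *overshoot*, can be refunded to the error budget. Their SCORE procedures need $e$-values that are valid conditionally on the past, and the most powerful versions also need a positive dependence condition. SCORE uses whatever overshoot happens to occur. An experimenter can also buy overshoot by letting an experiment run longer. We ask how much must be bought to remove the dependence assumptions altogether.

Our contributions are the following.

- **An exact frontier.** For procedures that cannot reopen experiments and must be valid on reactive streams, we find the best almost-sure power at every budget of order $\log T(\log\log T)^2$ (Theorem 4.2). Power and budget refer to a two-groups benchmark with a regular likelihood ratio, a small enough non-null fraction and $\alpha<1-2/e$ (Assumption 4.1). Positive power is possible if and only if the budget constant exceeds an explicit threshold, about $15.84$ when $\alpha=0.05$.

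- **A converse for all procedures.** Under the same conditions, we defeat any procedure beyond the frontier with a stream that has a fixed null set and exactly correct null marginals (Theorem 4.4). The stream is built from hidden attacks that leave the law of the observations unchanged.

- **A procedure with the optimal constant.** PORT wraps any base rule, such as SCORE$^+$ or SAST, and controls the FDR in finite samples given marginally valid follow-up $e$-values (Theorem 3.2). Checking a random subsample is an old idea, discussed in Section 4.4. The optimal constant comes from a refund for each successful check, combined with checks of two different lengths.

## 2 Problem Formulation

Let $P_0$ and $P_1$ be mutually absolutely continuous laws on a standard Borel space. Put $\Lambda=dP_1/dP_0$, and assume that $I=\mathbb E_1\log\Lambda\in(0,\infty)$. Hypothesis $H_t$ has a potential sample $\mathbf X_t=(X_{t,1},X_{t,2},\dots)$. We write $\Lambda_{t,n}=\prod_{m\le n}\Lambda(X_{t,m})$.

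At step $t$, a procedure draws a uniform variable $U_t$ and acts as follows.

1. **Sampling.** It reads $X_{t,1},\dots,X_{t,N_t}$. Here $N_t\ge1$ is a finite stopping time, which may also depend on $U_t$ and on earlier steps.
2. **Decision.** It outputs $\delta_t\in\{0,1\}$ and closes the experiment permanently.

The *record* of the step is $Y_t=(U_t,X_{t,1},\dots,X_{t,N_t})$, and $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$. The number of extra observations is $S_T=\sum_{t\le T}(N_t-1)$.

A *stream* consists of a fixed null set $\mathcal H_0$ and a mechanism that generates $\mathbf X_t$ from earlier records and hidden variables. The variable $U_t$ is independent of $\mathbf X_t$ and of everything generated earlier. The only other requirement is that
$$
\mathbf X_t\text{ has marginal law }P_0^\infty\text{ for every }t\in\mathcal H_0. \tag{1}
$$
Streams are thus *reactive*: later data may depend on earlier actions, as in the stress test of Kuang et al. (2026).

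Let $R_T$ and $V_T$ count all rejections and false rejections up to time $T$, and let $\mathrm{FDP}(T)=V_T/(R_T\vee1)$. A procedure is *valid* if $\mathbb E[\mathrm{FDP}(T)]\le\alpha$ for every $T$ and every stream.

We measure efficiency in the *benchmark* $\mathbb B$. There the pairs $(\theta_t,\mathbf X_t)$ are independent, $\theta_t\sim\mathrm{Ber}(\pi_1)$ and $\mathbf X_t\mid\theta_t\sim P_{\theta_t}^\infty$. Put $\pi_0=1-\pi_1$. The power and the budget of a procedure are
$$
\underline\gamma=\liminf_{T\to\infty}\frac{\sum_{t\le T}\theta_t\delta_t}{\sum_{t\le T}\theta_t},
\qquad
\bar c=\limsup_{T\to\infty}\frac{I\,S_T}{\log T\,(\log\log T)^2}.
$$
Our object of study is
$$
\gamma^*(c)=\sup\{\gamma:\text{some valid procedure has }\underline\gamma\ge\gamma\text{ and }\bar c\le c\ \ \mathbb B\text{-a.s.}\}.
$$
The almost-sure requirement gives no credit to gambles such as rejecting everything with probability $\alpha$.

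## 3 A Refund Framework via Purchased Overshoot

This section does not use the likelihood ratio model. Fix $\eta\in(0,\alpha/4)$ and $u,\rho>0$. Let $\kappa_t$ sum to one and be proportional to $1/\{s\log s\,(\log\log s)^2\}$, where $s=t+15$.

An arbitrary base rule declares $H_t$ a *candidate* or not, using $\mathcal F_{t-1}$ and $X_{t,1}$. Only candidates can be rejected. Two further functions of $\mathbf X_t$ and the earlier records can be read at a cost:

- a cheap *screen* $s_t\in\{0,1\}$;
- an expensive *follow-up* $e_t^*\ge0$, with $\mathbb E e_t^*\le1$ for $t\in\mathcal H_0$.

Let $a_t=\eta\kappa_t(R_{t-1}+1)$, which is the e-LOND level for target $\eta$. A candidate is a *dud* if $s_t=0$. It is a *suspect* if $s_t=1$ and $a_te_t^*<1$, and it is *confirmed* otherwise. This type is fixed before $U_t$ is drawn, whether or not it is ever read.

Confirmed nulls are rare by the e-LOND argument, so it remains to bound the number of unconfirmed candidates. Take $0<p\le q\le1$. We read the screen if $U_t\le q$, and we read the follow-up if also $U_t\le p$ and $s_t=1$. For $\lambda>0$, put $d=\min\{\lambda,(1-\eta)p\}$ and charge the candidate
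$$
\begin{aligned}
C(\lambda)={}&(\lambda-d)-\mathbb I\{\text{confirmed},\,U_t\le p\}\log\Big(1+\frac{\lambda-d}{p}\Big)\\
&-\mathbb I\{\text{suspect},\,U_t\le p\}\log\Big(1-\frac dp\Big)
-\mathbb I\{\text{dud},\,U_t\le q\}\log\Big(1-\frac dq\Big).
\end{aligned}
\tag{2}
$$
The first term is a deposit and the second is the refund for purchased overshoot. The last two are penalties.

**Lemma 3.1.** *Let $\xi$ indicate that the candidate is not confirmed. Given the past and $\mathbf X_t$, the mean of $\exp\{\lambda\xi-C(\lambda)\}$ is at most one.*

Group consecutive candidates into blocks of sizes $m_j=\lceil e^{\eta j}\rceil$, and put $n_j=m_1+\dots+m_j$ and $n_0=0$. With $\ell_j=\log(j+2)$, define
$$
p_j=\min\Big\{1,\frac{\rho\eta\ell_j}{m_j}\Big\},\qquad
q_j=\min\{1,p_j\ell_j^{1/4}\},\qquad
\lambda_j=e^up_j,\qquad
L_j=\log\frac{2}{\eta\kappa_j}.
$$
Let $C_n(\lambda)$ be the charge (2) for the $n$th candidate, computed with the $p$ and $q$ of its block. Starting from $\widehat B_0=0$, **PORT** treats block $j$ as follows.

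1. **Audit.** Read screens and follow-ups as above, with $(p,q)=(p_j,q_j)$. Call the block *heavy* if $\widehat B_{j-1}>(\alpha-4\eta)n_{j-1}$. In a heavy block, determine the type of every candidate with $U_t\le q_j$.

2. **Decision.** If $\widehat B_{j-1}+m_j\le(\alpha-2\eta)n_j$, call the block *trusted* and reject each candidate as it arrives. Otherwise determine the type of each candidate, and reject it if it is confirmed.

3. **Update.** Let $K_j$ count the unconfirmed candidates of the block with $U_t\le q_j$, and put
$$
\widehat A_j=\frac{L_j+\sum_{n\le n_j}C_n(\lambda_j)}{\lambda_j},
\qquad
\widehat K_j=\frac{L_j-K_j\log(1-\eta)}{\eta q_j}.
$$
Let $\widehat B_j$ be the smallest of $\widehat A_j$, $\widehat B_{j-1}+m_j$ and, if the block is heavy, $\widehat B_{j-1}+\widehat K_j$.

**Theorem 3.2.** *Suppose that $\mathbb Ee_t^*\le1$ for $t\in\mathcal H_0$, and that $U_t$ is independent of $\mathbf X_t$ and the past. For every base rule, every screen and every dependence structure, PORT satisfies $\mathbb E[\sup_T\mathrm{FDP}(T)]\le\alpha$.*

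The next result gives conditions under which PORT loses only finitely many discoveries of the base rule. It does not need independent data either.

**Proposition 3.3.** *Let $\beta\in[0,1)$ satisfy*
$$
1-(1-\beta)\Big(1+u+\frac{u^2}{2}\Big)e^{-u}+\frac{e^{-u}}{\rho}<\alpha, \tag{3}
$$
*and let $\eta$ be sufficiently small. Consider the event that there are infinitely many candidates, and that the proportions of duds and suspects among them tend to $\beta$ and $0$. Almost surely on this event:*

*(a) PORT rejects all but finitely many candidates;*

*(b) among the first $n$ candidates it reads $\{(1-\beta)\rho+o(1)\}\log n\log\log n$ follow-ups and $O(\log n\,(\log\log n)^{5/4})$ screens.*

## 4 The Power–Sampling Frontier

### 4.1 Main Result

Suppose that $\Lambda$ has a continuous law under $P_0$ whose support is an unbounded interval. Then $\mathbb E_0[\Lambda\mid\Lambda>\tau]$ increases continuously and strictly from $1$ to $\infty$ on that interval. Hence each $\beta\in(0,\pi_0)$ has a unique $\tau_\beta$ with
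$$
\frac{\pi_0P_0(\Lambda>\tau_\beta)}{\pi_0P_0(\Lambda>\tau_\beta)+\pi_1P_1(\Lambda>\tau_\beta)}=\beta. \tag{4}
$$
Rejecting when $\Lambda(X_{t,1})>\tau_\beta$ is the one-observation oracle rule at level $\beta$ (Sun and Cai, 2007). Its power is $\mathrm{Pow}(\beta)=P_1(\Lambda>\tau_\beta)$. Set $\mathrm{Pow}(\beta)=0$ for $\beta\le0$. This function is continuous, and it is strictly increasing on $[0,\pi_0)$.

**Assumption 4.1.** The law of $\Lambda$ is as above, $0<\alpha<1-2/e$, $0<\pi_1<1/2$, and
$$
\pi_1<(1-\alpha)\,\pi_0\,\mathbb E_0(1-\Lambda/\tau_\alpha)_+. \tag{5}
$$

Condition (5) asks for enough unremarkable nulls. The expectation is at least $1-1/\tau_\alpha$, and $\tau_\alpha\to\infty$ as $\pi_1\to0$, so (5) holds for all small $\pi_1$. It also holds for $N(0,1)$ against $N(3,1)$ with $\pi_1=0.3$ and $\alpha=0.05$, where $\tau_\alpha\approx5.8$.

**Theorem 4.2.** *In the setting of Section 2 and under Assumption 4.1, for every $c>0$,*
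$$
\gamma^*(c)=\mathrm{Pow}(\beta_c),\qquad
\beta_c=1-\frac{(1-\alpha)e^u}{1+u},\qquad u=\sqrt{2/c}.
$$
*The same formula holds if validity is strengthened to $\mathbb E[\sup_T\mathrm{FDP}(T)]\le\alpha$.*

Let $u_\alpha>0$ solve $(1+u)e^{-u}=1-\alpha$. Then $\gamma^*(c)>0$ exactly when $c>2/u_\alpha^2$. As $c\to\infty$, we have $\beta_c=\alpha-(1-\alpha)/c+O(c^{-3/2})$. The whole passage from no guaranteed power to oracle power therefore takes place at the single scale $\log T(\log\log T)^2$.

Theorem 4.2 follows from the next two results and the continuity of $\mathrm{Pow}$.

### 4.2 Attainability

**Proposition 4.3.** *Under Assumption 4.1, let $0<\beta<\beta_c$. A version of PORT, tuned to the benchmark, satisfies $\mathbb E[\sup_T\mathrm{FDP}(T)]\le\alpha$ on every stream. It has $\underline\gamma=\mathrm{Pow}(\beta)$ and $\bar c\le c$ almost surely under $\mathbb B$.*

The three factors in the budget have separate sources. There are of order $\log T$ blocks. Each needs of order $\log\log T$ follow-ups, and each follow-up takes about $I^{-1}\log\log T$ observations.

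### 4.3 The Converse

**Theorem 4.4.** *Under Assumption 4.1, let $c>0$ and $\gamma>\mathrm{Pow}(\beta_c)$. There is $\alpha'>\alpha$ such that every valid procedure satisfies*
$$
\mathbb B(\underline\gamma\ge\gamma,\ \bar c\le c)\le\alpha/\alpha'<1.
$$

Here is an outline; the proof is in Appendix A.5. An attack lasts for a period of length $u$ in logarithmic time. At position $w\in[0,u]$, it replaces a fraction $1-e^{-w}$ of the non-nulls by nulls that imitate them for a while. This removes a fraction
$$
\int_0^ue^{w-u}(1-e^{-w})\,dw=1-(1+u)e^{-u}
$$
of all true discoveries. Against evenly spread follow-ups with budget $c$, the $k$th attack survives with probability about $k^{-cu^2/2}$. If $cu^2/2<1$, infinitely many attacks survive.

The proof has three difficulties to overcome. The procedure may vary the times and lengths of its follow-ups. It may also stop rejecting once it sees a failed attack, so failed attacks must leave no statistical trace. Finally, the null set must be fixed in advance.

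### 4.4 Connection to Existing Work

Inspecting a random fraction of a production line, and inspecting more after bad results, goes back to Dodge (1943) and Wald and Wolfowitz (1945). Leek et al. (2012) proposed validating a random sample of significant results to support a whole list. Related ideas appear in election audits (Stark, 2008), active testing with proxy statistics (Xu et al., 2025) and recall audits with noiseless labels (Anthony and Salehzadeh Nobari, 2026). Lu et al. (2025) use revealed labels to recover alpha-wealth. In our setting an audit reveals no label. The procedure chooses its length, and audits of many hypotheses can all mislead at once.

Our treatment of confirmed nulls is the e-LOND argument of Xu and Ramdas (2024), in the time-uniform form noted by Fischer et al. (2024). The bounds $\widehat A_j$ are exponential supermartingale bounds in the spirit of Katsevich and Ramdas (2020), which Xu and Ramdas (2022) turned into online procedures under conditional validity. The follow-up $e$-value in Appendix A.4 uses the calibration of a martingale's maximum from Shafer et al. (2011).

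Yang et al. (2017) and Yao et al. (2025) combine online error control with sequential sampling. Lin et al. (2026) bound the samples needed to find all non-nulls in a fixed family. We know of no earlier determination of the order or the constant of the sampling cost studied here.

## 5 Conclusion

Under Assumption 4.1, and when experiments cannot be reopened, protection against arbitrary reactive dependence costs of order $\log T(\log\log T)^2$ observations. The exchange rate between this budget and benchmark power is explicit.

The frontier is asymptotic. We have not tuned PORT for realistic horizons, and we report no simulations. The converse uses both reactive streams and the closing of experiments, so the cost may be lower if either is dropped. We leave open the frontier when $\alpha\ge1-2/e$, when (5) fails, or when the alternative is composite. The validity of PORT does not depend on Assumption 4.1.

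## References

- Anthony, M. and Salehzadeh Nobari, K. (2026). Finite-sample coverage audits for high-recall candidate generation. arXiv:2607.21480.
- Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *JRSS B*.
- Dodge, H. F. (1943). A sampling inspection plan for continuous production. *Ann. Math. Statist.*
- Dubins, L. and Freedman, D. (1965). A sharper form of the Borel–Cantelli lemma and the strong law. *Ann. Math. Statist.*
- Fischer, L., Xu, Z. and Ramdas, A. (2024). An online generalization of the (e-)Benjamini–Hochberg procedure. Preprint.
- Foster, D. and Stine, R. (2008). α-investing: a procedure for sequential control of expected false discoveries. *JRSS B*.
- Freedman, D. (1975). On tail probabilities for martingales. *Ann. Probab.*
- Gang, B., Sun, W. and Wang, W. (2023). Structure-adaptive sequential testing for online false discovery rate control. *JASA*.
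- Javanmard, A. and Montanari, A. (2018). Online rules for control of false discovery rate and false discovery exceedance. *Ann. Statist.*
- Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Statist.*
- Kuang, Q., Gang, B. and Xia, Y. (2026). SCORE: A unified framework for overshoot refund in online FDR control. arXiv:2601.20386.
- Leek, J., Taub, M. and Rasgon, J. (2012). A statistical approach to selecting and confirming validation targets in -omics experiments. *BMC Bioinformatics*.
- Lin, Z., Ma, W., Ren, Z. and Wei, Y. (2026). Sample-efficient multiple testing with adaptive data collection. arXiv:2609.26651.
- Lu, L., Huo, Y., Ren, H., Wang, Z. and Zou, C. (2025). Feedback-enhanced online multiple testing with applications to conformal selection. arXiv:2509.03297.
- Ramdas, A., Zrnic, T., Wainwright, M. and Jordan, M. (2018). SAFFRON: an adaptive algorithm for online control of the false discovery rate. *ICML*.
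- Shafer, G., Shen, A., Vereshchagin, N. and Vovk, V. (2011). Test martingales, Bayes factors and p-values. *Statist. Sci.*
- Stark, P. (2008). Conservative statistical post-election audits. *Ann. Appl. Statist.*
- Sun, W. and Cai, T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *JASA*.
- Wald, A. and Wolfowitz, J. (1945). Sampling inspection plans for continuous production which insure a prescribed limit on the outgoing quality. *Ann. Math. Statist.*
- Xu, Z., Fischer, L. and Ramdas, A. (2026). Improving online FDR procedures via online analogs of e-closure and compound e-values. arXiv:2603.24792.
- Xu, Z. and Ramdas, A. (2022). Dynamic algorithms for online multiple testing. arXiv:2010.13953.
- Xu, Z. and Ramdas, A. (2024). Online multiple testing with e-values. *AISTATS*.
- Xu, Z., Wang, C., Wasserman, L., Roeder, K. and Ramdas, A. (2025). Active multiple testing with proxy p-values and e-values. Preprint.
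- Yang, F., Ramdas, A., Jamieson, K. and Wainwright, M. (2017). A framework for multi-A(rmed)/B(andit) testing with online FDR control. *NeurIPS*.
- Yao, Z., Sun, W. and Gang, B. (2025). Safe, always-valid alpha-investing rules for doubly sequential online inference. arXiv:2512.12244.

## Appendix A. Proofs

We use the strong law for bounded martingale differences and three other standard facts.

- **Ville.** A non-negative supermartingale started at one ever reaches $x$ with probability at most $1/x$.
- **Freedman (1975).** A martingale started at zero, with increments bounded by $K$ and total conditional variance at most $v$, exceeds $x>0$ with probability at most $\exp\{-x^2/(2v+2Kx)\}$.
- **Lévy** (see Dubins and Freedman, 1965). Almost surely, a sum of adapted indicators and the sum of their conditional probabilities are either both bounded or asymptotically equivalent.

### A.1 Proof of Lemma 3.1

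For a confirmed candidate, the mean is $e^{-(\lambda-d)}(1+\lambda-d)\le1$. For a suspect, it is
$$
e^d\{1-p+p(1-d/p)\}=e^d(1-d)\le1.
$$
For a dud, replace $p$ by $q$. ∎

### A.2 Proof of Theorem 3.2

Let $B_n=\xi_1+\dots+\xi_n$ count the unconfirmed among the first $n$ candidates. Fix $j$. By Lemma 3.1 and Ville's inequality, the probability that block $j$ is completed with $B_{n_j}>\widehat A_j$ is at most $e^{-L_j}$.

Within block $j$, the running product of $e^{\eta q_j\xi}(1-\eta)^{\xi\,\mathbb I\{U_t\le q_j\}}$ is also a supermartingale, because $e^{\eta q_j}(1-\eta q_j)\le1$. So the probability that $B_{n_j}-B_{n_{j-1}}>\widehat K_j$ is at most $e^{-L_j}$. Since $\sum_j2e^{-L_j}=\eta$, induction shows that with probability at least $1-\eta$ we have $B_{n_j}\le\widehat B_j$ for all completed blocks.

On that event, if candidate $n$ lies in a trusted block $j$, then
$$
B_n\le\widehat B_{j-1}+m_j-(n_j-n)\le(\alpha-2\eta)n.
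$$
Every unrejected candidate is unconfirmed, so deleting the unrejected candidates cannot raise the unconfirmed proportion. In other blocks, only confirmed candidates are rejected. Hence at all times the unconfirmed make up at most a fraction $\alpha-2\eta$ of the rejections.

On any outcome, confirmed nulls contribute to $\sup_T\mathrm{FDP}(T)$ at most
$$
\sum_{t\in\mathcal H_0}\frac{\mathbb I\{a_te_t^*\ge1\}}{R_{t-1}+1}\le\eta\sum_{t\in\mathcal H_0}\kappa_te_t^*,
$$
which has mean at most $\eta$. The total is at most $(\alpha-2\eta)+\eta+\eta=\alpha$. ∎

### A.3 Proof of Proposition 3.3

We work on the stated event. Put $s=1-e^{-\eta}<\eta$, so that $m_j/n_j\to s$. Since $s>0$, the proportions of duds and suspects within block $j$ also tend to $\beta$ and $0$.

**Part 1: The typical value of $\widehat A_j$.** Consider a candidate in block $j-i$ and put $z=\lambda_j/p_{j-i}$. For fixed $i$, we have $z\to e^{u-i\eta}$ as $j\to\infty$. The mean of $C_n(\lambda_j)/\lambda_j$ given the type always lies in $[0,1/\eta]$. For a dud it tends to one, since $p_{j-i}/q_{j-i}\to0$. For a confirmed candidate it equals
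$$
\psi_\eta(z)=\frac{y-\log(1+y)}{z},\qquad y=(z-1+\eta)_+.
$$

Let $\bar A_j$ be $\widehat A_j$ with each charge replaced by its conditional mean. We have $L_j\sim\log j$ and $\lambda_jn_j\sim e^u\rho\eta s^{-1}\log j$. Dominated convergence gives
$$
\frac{\bar A_j}{n_j}\to\Phi_\eta:=\beta+(1-\beta)s\sum_{i\ge0}e^{-i\eta}\psi_\eta(e^{u-i\eta})+\frac{se^{-u}}{\rho\eta}.
$$
As $\eta\to0$, this tends to
$$
\beta+(1-\beta)e^{-u}\int_0^u(e^w-1-w)\,dw+\frac{e^{-u}}{\rho},
$$
which is the left side of (3) and exceeds $\beta$. Take $\eta$ so small that $\Phi_\eta+\eta$ and $\beta/(1-\eta)$ are both below $\alpha-4\eta$.

**Part 2: Heavy blocks are rare.** The quantity $\lambda_j(\widehat A_j-\bar A_j)$ is a sum of martingale differences. They are uniformly bounded, because $\sup_{j'\le j}p_j/p_{j'}<\infty$. The random part of each charge has conditional absolute mean at most $\lambda_j/\eta$. So the total conditional variance is $O(\lambda_jn_j)=O(\log j)$.

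By Freedman's inequality, there is $a\in(0,1)$ such that $\widehat A_j-\bar A_j>\eta n_j$ has probability at most $j^{-a}$ for large $j$. The sum of $j^{a/2-1}$ over the indices where this happens has finite mean. Almost surely, there are therefore $O(J^{1-a/2})$ such indices up to $J$. For large $j$, block $j+1$ can be heavy only if $j$ is one of them.

**Part 3: All late blocks are trusted.** For large $j$ we have $q_jm_j=\rho\eta\ell_j^{5/4}$. Freedman's inequality and the Borel–Cantelli lemma show that block $j$ has $(1+o(1))q_jm_j$ candidates with $U_t\le q_j$, and that $K_j=(\beta+o(1))q_jm_j$. Thus $\limsup\widehat K_j/m_j\le\beta/(1-\eta)$.

Write $r_j=\widehat B_j/n_j\le1$, and let $j$ be large. If $r_{j-1}>\alpha-4\eta$, the block is heavy, so $r_j$ is smaller than $r_{j-1}$ by at least a fixed positive amount. If $r_{j-1}\le\alpha-4\eta$, then $r_j\le\alpha-3\eta$, since $m_j\le\eta n_j$. Hence eventually $r_j\le\alpha-3\eta$ for every $j$, and all later blocks are trusted. This proves (a).

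**Part 4: Counting.** Apart from finitely many, the screens read up to block $J$ number $O(J(\log J)^{5/4})$. The additional follow-ups in heavy blocks number $O(J^{1-a/2}(\log J)^{5/4})=o(J)$. By Lévy's lemma, the follow-ups with $U_t\le p_j$ number $\{(1-\beta)\rho\eta+o(1)\}J\log J$. Candidate $n$ lies in a block with $\eta J\sim\log n$, which proves (b). ∎

### A.4 Proof of Proposition 4.3

Since $\beta<\beta_c$, we can choose the parameter $u>\sqrt{2/c}$ of PORT so that $(1-\beta)(1+u)e^{-u}>1-\alpha$. With $\rho=2/\{(1-\beta)u^2\}$, this inequality is (3). Take $\eta$ small enough for Proposition 3.3, and such that
$$
\frac{2}{u^2}\cdot\frac{1+\eta}{1-\eta}\le c.
$$

Declare $H_t$ a candidate if $\Lambda(X_{t,1})>\tau_\beta$. Let $s_t=\mathbb I\{\Lambda_{t,n}>1\}$ with $n=\lceil\sqrt{\log\log(t+15)}\rceil$, and let
$$
e_t^*=\eta\,\Lambda_{t,\nu_t}^{1-\eta},\qquad
\nu_t=\Big\lceil\frac{1+\eta}{(1-\eta)I}\log\frac1{\eta a_t}\Big\rceil.
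$$
On any stream and for $t\in\mathcal H_0$, condition (1) and Ville's inequality give
$$
\mathbb Ee_t^*\le\eta\,\mathbb E\sup_n\Lambda_{t,n}^{1-\eta}\le\eta\int_0^1x^{\eta-1}dx=1.
$$
This holds although $\nu_t$ depends on the past. So Theorem 3.2 applies.

Now work under $\mathbb B$. Since $a_t\le\eta t\kappa_t\to0$, the lengths $\nu_t$ tend to infinity uniformly over histories. By the weak law of large numbers, a non-null passes the screen and has $a_te_t^*\ge1$ with conditional probability tending uniformly to one. A null passes the screen with probability tending to zero, since $\mathbb E_0\log\Lambda<0$.

The martingale strong law and (4) now show that the proportions of duds and suspects among candidates tend to $\beta$ and $0$. Proposition 3.3(a) gives $\underline\gamma=\mathrm{Pow}(\beta)$. It also shows that $R_t$ grows linearly, so $\log(1/a_t)\sim\log\log t$. By Proposition 3.3(b),
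$$
S_T\le\Big(\frac{2}{u^2}\cdot\frac{1+\eta}{(1-\eta)I}+o(1)\Big)\log T(\log\log T)^2+O\big(\log T(\log\log T)^{7/4}\big).
$$
Hence $\bar c\le c$. ∎

### A.5 Proof of Theorem 4.4

**Step 0: Reductions and notation.** Since $\alpha<1-2/e$, we have $\beta_2<0$. Raising $c$ to $2$ if necessary, we may assume that $u=\sqrt{2/c}\le1$. Lowering $\gamma$ if necessary, we may assume that $\gamma=\mathrm{Pow}(\beta)$ with $\max(\beta_c,0)<\beta<\alpha$.

Put $\tau=\tau_\beta>\tau_\alpha$. By $\beta>\beta_c$ and (5), we can choose $\alpha'\in(\alpha,1/2)$ and $0<\Delta<1-(1+u)e^{-u}$ such that
$$
\chi:=\frac{1-\alpha'}{1-\beta}-(1-\Delta)>0,
\qquad
\pi_1\le(1-\alpha')\pi_0\,\mathbb E_0(1-\Lambda/\tau)_+. \tag{6}
$$

Fix a valid procedure. Put $Q_0=P_0^\infty$, $Q_1=P_1^\infty$ and $Q=\pi_0Q_0+\pi_1Q_1$. For a measure $\mu$ on samples, let $\mu[\cdot]$ denote integration over $\mathbf X_t\sim\mu$ and a uniform $U_t$, with the earlier records held fixed. Define
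$$
g_t=Q_1[\delta_t],\qquad\Gamma_T=\sum_{t\le T}g_t\le T.
$$
Then $\Gamma_t$ is $\mathcal F_{t-1}$-measurable. Under $\mathbb B$ we have $\sum_{t\le T}\theta_t\delta_t=\pi_1\Gamma_T+o(T)$. So the event in the theorem equals, almost surely,
$$
\mathcal E=\{\liminf\Gamma_T/T\ge\gamma,\ \bar c\le c\}\in\mathcal F_\infty.
$$

Call step $t$ *exposed* if $Q[N_t>1]\le t^{-2/3}$ and $\Gamma_t\ge\gamma t/2$. By Lévy's lemma, almost surely on $\mathcal E$,
$$
\sum_{t\le T}Q[N_t>1]=O(\log^2T). \tag{7}
$$
Hence on $\mathcal E$ all but $o(T)$ of the first $T$ steps are exposed.

**Step 1: Many windows are weakly audited.** Take an integer $M\ge3$ and put $\epsilon=1/M$. Define $h>0$ by $ch^2(M+1)(M+2)/2=1-2\epsilon$, and set
$$
w_i=ih,\qquad x_i=\frac{ch^2i(i+1)}{2},\qquad b_i=x_i-x_{i-1}=chw_i,\qquad v_i=e^{w_i-w_M}(1-e^{-h}).
$$
Then $w_M\le u\le1$ and $\sum_{i=1}^Mv_i\le1$. As $M\to\infty$, we have $w_M\to u$ and $x_M\to1$.

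*Cell* $j$ consists of the steps with $e^{(j-1)h}<\Gamma_t\le e^{jh}$. For $k\ge2$, *window* $k$ consists of cells $k+1,\dots,k+M$, and cell $k+i$ is its *stage* $i$. Put $\nu_{k,i}=\lceil x_i\log k/I\rceil$. Let $D_{k,i}$ count the steps of that stage with $N_t>\nu_{k,i}$.

A *plan* is a vector $f\in\{0,\epsilon,\dots,1-\epsilon\}^M$ with $\sum_iv_if_i\ge\Delta$. It *fits* window $k$ if the window is completed and
$$
(1-f_i)^{D_{k,i}}\ge k^{-b_i}\qquad(1\le i\le M). \tag{8}
$$

**Lemma A.1.** *For $M$ large, there are a deterministic set $\mathcal K$ of disjoint windows and deterministic plans $f^k$ such that, $\mathbb B$-almost surely on $\mathcal E$,*
$$
\sum_{k\in\mathcal K}k^{-1}\,\mathbb I\{f^k\text{ fits window }k\}=\infty.
$$

*Proof.* As $j\to\infty$, we have $\nu_{j-i,i}=(x_i+o(1))\log j/I$. Summing over these successive lengths, cell $j$ uses at least $(1-o(1))I^{-1}\log j\sum_ib_iD_{j-i,i}$ extra observations. On $\mathcal E$, cell $J$ ends at a time $T$ with $\log T=Jh+O(1)$. With $z_{k,i}=D_{k,i}/(ch\log k)$, the bound $\bar c\le c$ therefore gives
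$$
\sum_{J/\log J<k\le J}\ \sum_{i=1}^Mb_iz_{k,i}\le(1+o(1))J. \tag{9}
$$

Put $f^*_{k,i}=1-e^{-w_i/z_{k,i}}$, interpreted as $1$ if $z_{k,i}=0$. Every grid value $f_i\le f^*_{k,i}$ satisfies (8). For $0<w\le1$ and $z>0$, convexity in $w$ and the bound $e^{1-1/z}\le z$ give
$$
e^{w(1-1/z)}\le1+w(z-1).
$$
This extends to $z=0$ by continuity. Consequently,
$$
\sum_iv_if^*_{k,i}\ge\sum_iv_i(1-e^{-w_i})-\frac{e^{-w_M}(1-e^{-h})}{ch}\Big(\sum_ib_iz_{k,i}-x_M\Big).
$$
By (9), the average of the left side over $J/\log J<k\le J$ has lower limit at least
$$
\sum_iv_i(1-e^{-w_i})-\frac{1-x_M}{c}.
$$
As $M\to\infty$, this tends to $1-(1+u)e^{-u}$. Fix $M$ so that it exceeds $\Delta+\epsilon$.

Rounding $f^*$ down to the grid lowers $\sum_iv_if_i^*$ by at most $\epsilon$, and this sum never exceeds one. So the windows that some plan fits have positive lower density. The sum of $1/k$ over them diverges along some residue class modulo $M$.

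Now draw independent fair bits and independent uniform plans $f^k$, one of each for every $k$, independently of the records. Put $k$ in $\mathcal K$ if bit $k$ is one and the next $M-1$ bits are zero. The chosen windows are disjoint. Given the records, the events $\{k\in\mathcal K,\ f^k\text{ fits}\}$ are independent along a residue class. Each has probability at least $(2M)^{-M}$ when some plan fits. The sum in the lemma thus diverges almost surely on $\mathcal E$, and Fubini's theorem gives a deterministic choice. ∎

**Step 2: Attacks that leave the records unchanged.** Fix $0<\eta<\pi_1\gamma\chi$ with $\pi_0':=(1-\eta)\pi_0>1/2$. Discard from $\mathcal K$ the indices below a large $k_0$. The conclusion of Lemma A.1 is unaffected. For $k_0$ large no stage is skipped, since $g_t\le1$.

We build a law $\mathbb A$ with random labels and a hidden switch $Z_t\in\{0,1\}$, which is set before step $t$. Write
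$$
\zeta_t=\mathbb A(Z_t=1\mid\mathcal F_{t-1}),\qquad y_{k,i}=k^{-x_i-2\epsilon},
$$
so that $y_{k,M+1}=1/k$. Outside the windows in $\mathcal K$, the switch is off. At the start of window $k\in\mathcal K$, it is drawn afresh and is on with probability $y_{k,1}$. We will keep $\zeta_t\le y_{k,i}$ throughout stage $i$.

At a step of stage $i$, write $\nu=\nu_{k,i}$ and $A=\{\Lambda_{t,\nu}\le k^{x_i+\epsilon}\}$. Define three measures on samples:
$$
G=\mathbb I_AQ_1,\qquad F=\mathbb I_A\Lambda_{t,\nu}Q_0,\qquad
W=\frac{(1-\Lambda(X_{t,1})/\tau)_+}{\mathbb E_0(1-\Lambda/\tau)_+}\,Q_0.
$$
The genuine part $G$ and the fake part $F$ agree on the first $\nu$ coordinates. Their common mass $m$ tends to one as $k\to\infty$, by the weak law. The probability measure $W$ will describe non-nulls disguised as unremarkable nulls.

Put $f_t=f_i^k$ at exposed steps of the stage. Put $f_t=0$ at its other steps and outside the chosen windows. Let $f_t'=f_t\zeta_t/(1-\zeta_t)$. Draw a provisional label and the sample from the following measures.

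| | null | non-null |
|---|---|---|
| $Z_t=1$ | $(\pi_0Q_0-f_t\pi_1mW)+f_t\pi_1F$ | $\pi_1Q_1-f_t\pi_1G+f_t\pi_1mW$ |
| $Z_t=0$ | $\pi_0Q_0-f_t'\pi_1F$ | $\pi_1Q_1+f_t'\pi_1G$ |

Each row has total mass one. The entries are non-negative for large $k_0$, because $\pi_1W\le\pi_0Q_0$ by (6), $G\le Q_1$, and $f_t'F\le2k^{-\epsilon}Q_0$.

For large $k_0$, the null mass of each row lies in $[\pi_0',\pi_0]$. Relabel a provisional null as non-null, independently of the sample, with the probability that makes the null mass exactly $\pi_0'$. The final label $\theta_t$ is then independent of the entire past, including $Z_t$. In particular, the labels are i.i.d.

The two rows give the sample the laws $Q+f_t\pi_1(F-G)$ and $Q-f_t'\pi_1(F-G)$. Their mixture with weights $\zeta_t$ and $1-\zeta_t$ is $Q$. Thus **the records have the same law under $\mathbb A$ as under $\mathbb B$.**

Turn the switch off if the sample came from the component $f_t\pi_1F$ and $N_t>\nu$. Since $F$ and $G$ agree on the first $\nu$ coordinates, given $Z_t=1$ the record has the following sub-probability law on the event that the switch stays on:
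$$
Q[Y_t\in\cdot\,]-f_t\pi_1G[Y_t\in\cdot\,,\ N_t>\nu].
$$
Its density $r_t$ with respect to $Q[Y_t\in\cdot\,]$ equals one on $\{N_t\le\nu\}$ and lies in $[1-f_t,1]$ elsewhere. By Bayes' rule, the step multiplies the conditional probability that the switch is on by $r_t(Y_t)$.

The end of a stage is known before the next step, since $\Gamma$ is predictable. At the end of stage $i$, compare the conditional probability with $y_{k,i+1}$. If it is at least $y_{k,i+1}$, turn the switch off at random so that it becomes exactly $y_{k,i+1}$. Otherwise turn the switch off. Say that attack $k$ *survives* if the switch is still on after this has been done for stage $M$.

If $f^k$ fits, the second case never arises, by (8) and $y_{k,i}k^{-b_i}\ge y_{k,i+1}$. The conditional survival probability is then $1/k$.

Each window depends on the past only through the records. Relative to the benchmark law of the records, the joint density of records and switch paths is therefore a product over windows. Each factor involves only one window's switch path, and sums to one over that path. Given $\mathcal F_\infty$, the survival events are thus independent, with the probabilities just computed. By Lemma A.1 and the Borel–Cantelli lemma, infinitely many attacks survive, $\mathbb A$-almost surely on $\mathcal E$.

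**Step 3: A surviving attack inflates the FDP.** Work on $\mathcal E$. We have $G[\delta_t]\ge g_t-(1-m)$ and $f_t'\to0$, and relabelling moves mass at most $\eta$. Given the entire past, the probability of a true discovery at step $t$ is therefore at most
$$
\pi_1(1-Z_tf_t)g_t+\pi_1W[\delta_t]+\eta+o(1). \tag{10}
$$

To bound the second term, use (6), the identity $(1-y)_+=1-y+(y-1)_+$, and
$$
Q_0[\delta_t\Lambda(X_{t,1})]\ge Q_1[\delta_t\,\mathbb I\{N_t=1\}]\ge g_t-Q[N_t>1]/\pi_1.
$$
These give
$$
\pi_1W[\delta_t]\le(1-\alpha')\pi_0\Big\{Q_0[\delta_t]-\frac{g_t}{\tau}+\frac{Q[N_t>1]}{\pi_1\tau}+\mathbb E_0\Big(\frac\Lambda\tau-1\Big)_+\Big\}.
$$
By (4), the last expectation equals $\gamma/\tau-\gamma\pi_1\beta/\{\pi_0(1-\beta)\}$. Sum over $t\le T$. Use (7), the bound $T\le\Gamma_T/\gamma+o(T)$, and $R_T=\pi_0\sum_{t\le T}Q_0[\delta_t]+\pi_1\Gamma_T+o(T)$. The result is
$$
\sum_{t\le T}\pi_1W[\delta_t]\le(1-\alpha')\Big\{R_T-\frac{\pi_1\Gamma_T}{1-\beta}\Big\}+o(T). \tag{11}
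$$

Let $T$ be the last step of a surviving attack. The sum of $g_t$ over its stage $i$ is $v_i\Gamma_T+O(1)$, and all but $o(T)$ steps are exposed. So $\sum_{t\le T}Z_tf_tg_t\ge\Delta\Gamma_T-o(T)$. The martingale strong law, (10) and (11) give
$$
V_T-\alpha'R_T=(1-\alpha')R_T-\sum_{t\le T}\theta_t\delta_t\ \ge\ \pi_1\chi\Gamma_T-\eta T-o(T).
$$
Since $\eta<\pi_1\gamma\chi$, we conclude that
$$
\sup_T\,(V_T-\alpha'R_T)=\infty\qquad\mathbb A\text{-almost surely on }\mathcal E. \tag{12}
$$

**Step 4: The labels say little about the switch.** Let $\theta=(\theta_t)_{t\ge1}$. Let $O_{k,i}$ be the event that stage $i$ of window $k$ starts with the switch on. Call $\theta$ *typical* if
$$
\mathbb A(O_{k,i}\mid\theta)\le2y_{k,i}\qquad\text{for all }k\in\mathcal K,\ 1\le i\le M. \tag{13}
$$
We claim that, for large $k_0$, $\theta$ is typical with probability at least $1-\eta$.

Fix $k$ and $i$. On $O_{k,i}$, the switch stayed on at every step of stages $1,\dots,i-1$. The sub-probability kernel of $(Y_t,\theta_t)$ for such a step can be written as
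$$
r_t(y)\,Q[Y_t\in dy]\,\Pi_t(d\theta_t\mid y), \tag{14}
$$
where $\Pi_t$ is a probability kernel. Define a law $\mathbb A^*$ that agrees with $\mathbb A$ before window $k$, uses (14) without the factor $r_t$ during stages $1,\dots,i-1$, and afterwards draws i.i.d. labels as under $\mathbb A$.

The product of $y_{k,1}$, the factors $r_t$ and the retention probabilities at the ends of those stages is the conditional probability tracked in Step 2. It is at most $y_{k,i}$. Hence
$$
\mathbb A(O_{k,i},\ \theta\in\cdot\,)\le y_{k,i}\,\mathbb A^*(\theta\in\cdot\,).
$$

The kernel (14) has mass at least $1-t^{-2/3}$, because $f_t=0$ at steps that are not exposed. It is dominated both by the kernel of $\mathbb A^*$ and by the full kernel for $Z_t=1$, whose null mass is $\pi_0'$. Under $\mathbb A^*$, the conditional probability of a null label therefore differs from $\pi_0'$ by at most $t^{-2/3}$. It equals $\pi_0'$ when $t\le e^{kh}$, since $\Gamma_t\le t$. Both statements remain true when we condition only on the earlier labels.

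The likelihood ratio martingale of the labels under $\mathbb A^*$ against $\mathbb A$ thus has second moment at most
$$
\prod_{t>e^{kh}}\Big(1+\frac{t^{-4/3}}{\pi_0'(1-\pi_0')}\Big)=1+O(e^{-kh/3}).
$$
Its limit is the density of $\mathbb A^*(\theta\in\cdot\,)$. By Chebyshev's inequality, this density exceeds $2$ with probability $O(e^{-kh/3})$. Summing over $i\le M$ and $k\ge k_0$ proves the claim.

**Step 5: A stream with a fixed null set.** Modify $\mathbb A$ as follows. Once $V_t-\alpha'R_t$ reaches a large constant $L$, draw all later samples from $Q_0$, independently of the labels, which remain i.i.d. Call this law $\mathbb A'$.

After that time, the increments of $V_t-\alpha'R_t$ at successive rejections are i.i.d. with mean $\pi_0'-\alpha'>0$. For $L$ large, the process stays positive forever with probability at least $1-\eta$. By (12) and $\mathbb A(\mathcal E)=\mathbb B(\mathcal E)$, some deterministic $T$ has
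$$
\mathbb A'(\mathrm{FDP}(T)>\alpha')\ge\mathbb B(\mathcal E)-2\eta.
$$
By Step 4, some typical $\theta$ then satisfies
$$
\mathbb A'(\mathrm{FDP}(T)>\alpha'\mid\theta)\ge\mathbb B(\mathcal E)-3\eta. \tag{15}
$$

Fix this $\theta$ and let $\mathcal H_0=\{t:\theta_t=0\}$. Each label was independent of the past. So the conditioned process is generated step by step, drawing $\mathbf X_t$ given its label and the past, and then a fresh $U_t$. It remains to enforce (1).

Let $t\in\mathcal H_0$. Given the past, the law of $\mathbf X_t$ is either $Q_0$ or the normalized null entry of the table. Its density with respect to $Q_0$ is at most $(1-2k_0^{-\epsilon})^{-1}$, unless the switch is on at an exposed step. In that case, if the step lies in stage $i$ of window $k$, the density is at most $1+k^{x_i+\epsilon}$.

This exceptional case requires $O_{k,i}$, so by (13) it has probability at most $2k^{-x_i-2\epsilon}$. It also requires $\gamma t/2\le\Gamma_t\le t$. Since the windows are disjoint, this leaves at most $2+h^{-1}\log(2/\gamma)$ pairs $(k,i)$. For $k_0$ large, the marginal law $\mu_t$ of $\mathbf X_t$ therefore satisfies
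$$
\frac{d\mu_t}{dQ_0}\le\frac1{1-2k_0^{-\epsilon}}+2\Big(2+\frac{\log(2/\gamma)}{h}\Big)k_0^{-\epsilon}\le\frac1{1-\eta}.
$$

Define the final stream by one hidden coin. With probability $1-\eta$, run the conditioned process. With probability $\eta$, draw all samples independently, using $\{Q_0-(1-\eta)\mu_t\}/\eta$ for nulls and $Q_0$ for non-nulls. Every null sample now has law exactly $Q_0$, so (1) holds. Validity and (15) give
$$
\alpha\ge(1-\eta)\,\alpha'\,\{\mathbb B(\mathcal E)-3\eta\}.
$$
Letting $\eta\to0$ yields $\mathbb B(\mathcal E)\le\alpha/\alpha'$. ∎
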